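# A short convergence proof for an approximate projection algorithm for multivalued variational inequalities and demiclosed demicontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of [1]. The theorem concerns a Halpern-type approximate projection algorithm in a real Hilbert space. It assumes a pseudomonotone, Lipschitz multivalued cost mapping with a sequential weak continuity property, finitely many demiclosed demicontractive mappings, and the existence of a common solution. The proof rests on one recursive inequality and one lemma on weak limits. It needs no preliminary bound on the iterates, no two-case lemma on real sequences and no passage through the Minty problem. It also allows larger projection errors. Demiclosedness is used in [1] without being listed as a hypothesis, and an example shows that it cannot be omitted.

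**Keywords:** multivalued variational inequality, pseudomonotone mapping, approximate projection, Halpern iteration, demicontractive mapping.

## 1 INTRODUCTION

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $F:H\to 2^H$ has nonempty closed convex values. A point $p\in C$ solves the multivalued variational inequality (MVI) if some $v\in F(p)$ satisfies
$$\langle v,x-p\rangle\ge 0\qquad\forall x\in C.$$
We write $S(MVI)$ for the set of these points. Given a nonempty finite family of mappings $S_j:H\to H$, $j\in J$, the problem is to find a point of
$$\Omega:=\bigcap_{j\in J}\mathrm{Fix}(S_j)\cap S(MVI).$$

Korpelevich's extragradient method [2] projects twice onto $C$ in each iteration. Projection and contraction methods [3, 4] replace the second projection by an explicit correction. Approximate projection methods for multivalued mappings are studied in [5, 6]. The algorithm of [1] follows an approximate projection and correction by a Halpern step [7] and a relaxed step for one of the $S_j$. Its main result, [1, Theorem 3.6], is that the iterates converge in norm to the point of $\Omega$ nearest to the starting point.

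Proofs of such theorems usually have three stages. First, the iterates are shown to be bounded. Second, weak limits of approximate solutions are shown to be solutions. For pseudomonotone mappings this is done by perturbing the test point by a small multiple of $u/\|u\|^2$, with $u\in F(x^k)$, deriving the Minty inequality, and returning to the original problem; see Vuong [8], [9, Lemma 8.1] and [1, Lemma 3.5]. Third, one separates two cases, according to whether the distance to the solution is eventually monotone, and applies the lemmas of Xu [10] and Maingé [11].

The lemma of Saejung and Yotkaew [12] packages the third stage into one statement. The argument closest to ours is that of Khatibzadeh and Mohebbi [13, Theorem 2.3], for strongly quasi-nonexpansive sequences of mappings. They expand the Halpern step and use lower semicontinuity of the distance as we do, but they first prove boundedness and then apply that lemma. A recent treatment in $\mathbb R^n$ [14] likewise rests on a separate lemma about subsequences of real sequences.

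Our purpose is to remove the first and third stages and to shorten the second. We collect the squared distance to the starting point and the squared residuals, divided by the Halpern parameter, into one number $t_k$. Along any subsequence on which $t_k$ is bounded above, the iterates are automatically bounded and the residuals vanish. This gives a lower bound for $t_k$, and convergence follows by iterating one inequality. Weak limits are identified by applying pseudomonotonicity at a single point of a segment.

Several ingredients are borrowed. The estimate for the correction step is the usual one from [3, 4], also used in [1]. Testing along a segment goes back to Minty [15]. The last lines of the convergence proof are the elementary case of Xu's lemma, written out. Dividing residuals by the Halpern parameter is a device that we recall from work on split fixed point problems, such as [16] (cited from memory). What we contribute is the use of this device to dispense with boundedness as well, and the direct proof of Lemma 3.2.

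One correction to the statement is necessary. Section 2 of [1] asserts that every demicontractive mapping is demiclosed, and [1, Lemma 3.5] uses this. The assertion is false, and so is the theorem without demiclosedness (Example 3.4). We therefore list demiclosedness as a hypothesis. Nothing else is added, and the conditions on the errors are weakened.

Section 2 fixes the terminology. Section 3 contains the algorithm and the complete proof.

## 2 PRELIMINARIES

We denote weak convergence by $\rightharpoonup$ and norm convergence by $\to$.

**Definition 2.1.** The mapping $F$ is

(i) *pseudomonotone* if, for all $x,y\in H$, $u\in F(x)$ and $v\in F(y)$,
$$\langle v,x-y\rangle\ge0\ \Longrightarrow\ \langle u,x-y\rangle\ge 0;$$

(ii) *$L$-Lipschitz* if the Hausdorff distance between $F(x)$ and $F(y)$ is at most $L\|x-y\|$ for all $x,y\in H$.

Under (ii), each $v\in F(y)$ lies within $L\|x-y\|$ of some $u\in F(x)$, namely its projection onto $F(x)$.

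**Definition 2.2.** A mapping $S:H\to H$ is

(i) *$\beta$-demicontractive*, where $\beta\in[0,1)$, if $\mathrm{Fix}(S)\neq\emptyset$ and
$$\|Sx-z\|^2\le\|x-z\|^2+\beta\|x-Sx\|^2\qquad\forall x\in H,\ z\in \mathrm{Fix}(S);\tag{1}$$

(ii) *demiclosed* if $x^n\rightharpoonup p$ and $x^n-Sx^n\to0$ imply $Sp=p$.

We use the following basic facts. Bounded sequences in $H$ have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. Also, for $x,y\in H$ and $s\in[0,1]$,
$$\|sx+(1-s)y\|^2=s\|x\|^2+(1-s)\|y\|^2-s(1-s)\|x-y\|^2.\tag{2}$$

## 3 APPROXIMATE PROJECTION ALGORITHM

The hypotheses are as follows.

- **A1.** $F$ is pseudomonotone and $L$-Lipschitz.
- **A2.** Each $S_j$ is $\beta_j$-demicontractive and demiclosed.
- **A3.** $\Omega\ne\emptyset$.
- **A4.** If $y^n\rightharpoonup p$ and $v^n\in F(y^n)$, then a subsequence of $\{v^n\}$ converges weakly to an element of $F(p)$.

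**Algorithm 3.1** ([1]). Fix $x^0\in H$, $\bar L>L$, $\gamma\in(0,2)$ and $0<\omega<\min_j(1-\beta_j)/2$. Choose $\lambda_k\in[a,b]\subset(0,1/\bar L)$, $\alpha_k\in(0,1)$ and $\eta_k\ge0$ with
$$\alpha_k\to0,\qquad \sum_k\alpha_k=\infty,\qquad \eta_k/\alpha_k\to0.\tag{3}$$
For $k=0,1,\dots$, perform the following steps.

*Step 1.* Pick $u^k\in F(x^k)$ and $y^k\in C$ with
$$\langle y^k-x^k+\lambda_ku^k,\,x-y^k\rangle\ge-\eta_k\qquad\forall x\in C.$$

*Step 2.* Pick $v^k\in F(y^k)$ with $\|u^k-v^k\|\le\bar L\|x^k-y^k\|$. Put
$$d^k=x^k-y^k-\lambda_k(u^k-v^k),\qquad \rho_k=\frac{\langle x^k-y^k,d^k\rangle}{\|d^k\|^2},\qquad w^k=x^k-\gamma\rho_kd^k,$$
with $\rho_k=1$ if $d^k=0$.

*Step 3.* Put $p^k=\alpha_kx^0+(1-\alpha_k)w^k$. Pick $j_0\in J$ attaining $r_k:=\max_{j\in J}\|p^k-S_jp^k\|$, and put
$$x^{k+1}=(1-\omega)p^k+\omega S_{j_0}p^k.$$

These choices are always possible: one may take for $y^k$ the projection of $x^k-\lambda_ku^k$ onto $C$, and for $v^k$ the projection of $u^k$ onto $F(y^k)$.

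In [1], $\rho_k=0$ when $d^k=0$, which gives the same $w^k$. The errors there satisfy $0<\eta_k\le\alpha_k^3$, $\sum_k\eta_k^{1/4}<\infty$ and $\eta_k\rho_k^2\le1$. The first of these conditions already gives $\eta_k/\alpha_k\to0$, so every sequence generated in [1] is covered here.

Set $K=1/(1-b\bar L)$, $c=\gamma(2-\gamma)/4$ and
$$t_k=(1-\alpha_k)\left(\|w^k-x^0\|^2+\frac{c\|d^k\|^2+\omega^2r_k^2-4K\eta_k}{\alpha_k}\right).$$
Since $y^k-x^k+\lambda_ku^k=\lambda_kv^k-d^k$, Step 1 can be written as
$$\lambda_k\langle v^k,x-y^k\rangle\ge\langle d^k,x-y^k\rangle-\eta_k\qquad\forall x\in C.\tag{4}$$

**Lemma 3.1.** *Assume A1–A3. For every $k$ and every $z\in\Omega$,*
$$\|x^k-y^k\|\le K\|d^k\|,\qquad \tfrac12\le\rho_k\le K,\tag{5}$$
$$\|x^{k+1}-z\|^2\le(1-\alpha_k)\|x^k-z\|^2+\alpha_k\big(\|x^0-z\|^2-t_k\big).\tag{6}$$

*Proof.* Let $e=x^k-y^k$. Step 2 gives $\|d^k-e\|\le b\bar L\|e\|$, so $\|e\|\le K\|d^k\|$ by the triangle inequality. Squaring $\|d^k-e\|\le\|e\|$ gives the first inequality in
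$$\tfrac12\|d^k\|^2\le\langle e,d^k\rangle\le K\|d^k\|^2,$$
and Cauchy–Schwarz gives the second. This proves (5).

As $z\in S(MVI)$ and $y^k\in C$, pseudomonotonicity gives $\langle v^k,y^k-z\rangle\ge0$. Then (4) with $x=z$ gives $\langle d^k,y^k-z\rangle\ge-\eta_k$, that is,
$$\langle d^k,x^k-z\rangle\ge\rho_k\|d^k\|^2-\eta_k.$$
Expanding the square and using (5), we obtain
$$\begin{aligned}\|w^k-z\|^2&\le\|x^k-z\|^2-\gamma(2-\gamma)\rho_k^2\|d^k\|^2+2\gamma\rho_k\eta_k\\&\le\|x^k-z\|^2-c\|d^k\|^2+4K\eta_k.\end{aligned}$$
Now apply (2) to the two convex combinations in Step 3, using (1) for the second:
$$\begin{aligned}\|p^k-z\|^2&=\alpha_k\|x^0-z\|^2+(1-\alpha_k)\|w^k-z\|^2-\alpha_k(1-\alpha_k)\|w^k-x^0\|^2,\\ \|x^{k+1}-z\|^2&\le\|p^k-z\|^2-\omega(1-\omega-\beta_{j_0})r_k^2.\end{aligned}$$
Since $\omega(1-\omega-\beta_{j_0})\ge\omega^2\ge(1-\alpha_k)\omega^2$, substituting each of these three relations into the next gives (6). ∎

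**Lemma 3.2.** *Assume A1 and A4. Let $y^n\in C$, $y^n\rightharpoonup p$ and $v^n\in F(y^n)$, and suppose that*
$$\liminf_{n\to\infty}\langle v^n,x-y^n\rangle\ge0\qquad\forall x\in C.\tag{7}$$
*Then $p\in S(MVI)$.*

*Proof.* We have $p\in C$. By A4, after passing to a subsequence, $v^n\rightharpoonup v\in F(p)$. Suppose that $\langle v,x-p\rangle<0$ for some $x\in C$.

Put $x_s=p+s(x-p)$. By the Lipschitz property, we can fix a small $s\in(0,1)$ and $u\in F(x_s)$ so close to $v$ that $\langle u,x-p\rangle<0$. Then
$$\langle u,x_s-y^n\rangle\to s\langle u,x-p\rangle<0.$$
By pseudomonotonicity, in contrapositive form, $\langle v^n,x_s-y^n\rangle<0$ for all large $n$. For these $n$,
$$\langle v^n,x-y^n\rangle<\langle v^n,x-x_s\rangle\to(1-s)\langle v,x-p\rangle<0,$$
contrary to (7). Hence $\langle v,x-p\rangle\ge0$ for every $x\in C$. ∎

**Theorem 3.3.** *Assume A1–A4. Then $\Omega$ has a unique point $z$ nearest to $x^0$, and every sequence $\{x^k\}$ generated by Algorithm 3.1 converges strongly to $z$.*

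*Proof.* Let $D=\inf_{q\in\Omega}\|q-x^0\|$. A minimizing sequence has a weakly convergent subsequence, whose limit lies in $\Omega$ by Lemma 3.2 and demiclosedness. By weak lower semicontinuity, the infimum is attained. Let $z$ be any point attaining it.

Fix $\varepsilon>0$. We claim that
$$t_k\ge D^2-\varepsilon\qquad\text{for all large }k.\tag{8}$$
Otherwise, by (3), there is a subsequence along which
$$\limsup\left(\|w^k-x^0\|^2+\frac{c\|d^k\|^2+\omega^2r_k^2}{\alpha_k}\right)\le D^2-\varepsilon.$$
Along it, $\{w^k\}$ is bounded, $d^k\to0$ and $r_k\to0$. Passing to a further subsequence, we have $w^k\rightharpoonup p$ with $\|p-x^0\|^2\le D^2-\varepsilon$.

On this subsequence, (5) gives $x^k-w^k\to0$ and $x^k-y^k\to0$, and also $p^k-w^k=\alpha_k(x^0-w^k)\to0$. Hence $y^k\rightharpoonup p$ and $p^k\rightharpoonup p$. Since $r_k\to0$, demiclosedness gives $S_jp=p$ for all $j$. The right side of (4) tends to $0$ for each $x\in C$, and $\lambda_k\ge a>0$, so Lemma 3.2 gives $p\in S(MVI)$. Thus $p\in\Omega$ and $\|p-x^0\|<D$, which is impossible. This proves (8).

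By (6) and (8), there is $N$ such that
$$\|x^{k+1}-z\|^2-\varepsilon\le(1-\alpha_k)\big(\|x^k-z\|^2-\varepsilon\big)\qquad\forall k\ge N.$$
Iterating, we get
$$\|x^{k+1}-z\|^2\le\varepsilon+\|x^N-z\|^2\prod_{i=N}^k(1-\alpha_i).$$
The product tends to $0$ because $\sum_i\alpha_i=\infty$. As $\varepsilon$ was arbitrary, $x^k\to z$. This holds for every nearest point $z$, so there is only one. ∎

**Example 3.4** (demiclosedness cannot be omitted). Let $H=C=\mathbb R$ and $F(x)=\{0\}$. Take a single mapping $S$, with $Sx=1$ for $x>1$ and $Sx=0$ for $x\le1$. Then $\mathrm{Fix}(S)=\{0\}$ and $|Sx|\le|x|$, so $S$ is $0$-demicontractive. The sequence $1+1/n$ shows that $S$ is not demiclosed. All other parts of A1–A4 hold, and $\Omega=\{0\}$.

Start from $x^0=2$, with any parameters allowed in [1]. Step 1 forces $y^k=x^k$, so $w^k=x^k$. If $x^k>1$, then $p^k>1$ and $x^{k+1}=(1-\omega)p^k+\omega>1$. Thus $x^k>1$ for all $k$, and the sequence does not converge to $0$.

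## 4 CONCLUSIONS

The convergence theorem of [1], with the demiclosedness used in its proof made explicit, follows from the recursion (6) and the lower bound (8). The argument needs no preliminary boundedness proof, no case distinction on the monotonicity of $\|x^k-z\|$, and no Minty reformulation. It also does not use the convexity of $\Omega$ or the variational characterization of the projection onto $\Omega$. The three conditions on the projection errors in [1] are replaced by the single weaker condition $\eta_k/\alpha_k\to0$.
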